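# THE SAMPLE ERROR OF THE LONGSTAFF–SCHWARTZ ALGORITHM FOR ARBITRARILY MANY EXERCISE DATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for elliptic diffusion models with a regular limiting exercise boundary, the squared sample error of the Longstaff–Schwartz algorithm with $n$ paths exceeds $\varepsilon$ with probability at most $Ce^{-cn\varepsilon}$. The constants do not depend on the number $T$ of exercise dates. The algorithm is unmodified, one set of paths serves all dates, and the basis need not approximate the continuation value well. For general Markov chains, under the hypotheses of Egloff and Min-Oo, we replace the power $\varepsilon^{2^{T-t-1}}$ in their estimate by the optimal power $\varepsilon$.

## 1. Introduction

### 1.1. Regression Methods and the Number of Exercise Dates.

An American option is usually priced by restricting exercise to $T$ dates, with $T$ large. The algorithm of Longstaff and Schwartz [12] estimates the continuation value $q_t$ by backward regressions on a linear space $\mathcal H_t$, using $n$ simulated paths. Write $\hat q_{n,t}$ for its output, and $q_{\mathcal H,t}$ for the output when expectations are exact. The *sample error* is $\hat q_{n,t}-q_{\mathcal H,t}$.

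Clément, Lamberton and Protter [5] proved almost sure convergence and a Central Limit Theorem for fixed $T$. Egloff and Min-Oo [7, Theorem 6.15] assumed a bounded payoff, a bounded basis and a margin condition on $q_{\mathcal H}$, and obtained an estimate of the form

$$\mathbb P\big(\|\hat q_{n,t}-q_{\mathcal H,t}\|_2^2>\varepsilon\big)\le C_T(\sqrt n\,\varepsilon)^{D_T}\exp\big(-cn(\varepsilon/C)^{2^{T-t-1}}\big).\tag{1.1}$$

On numerical grounds they suggested that a loss with growing $T$ is intrinsic to such algorithms.

Later estimates concern the distance to $q_t$, and therefore contain the approximation error. Egloff [6, Theorem 5.3] bounds the mean square error with a factor $16^{T-t-1}$. Zanger [17, 18] treats much more general architectures. The bound of [17] carries a factor of order $5^T$, which gives no polynomial complexity as the time step shrinks; see Belomestny, Kaledin and Schoenmakers [2]. Belomestny [1] uses margin conditions to obtain fast rates for fixed $T$. We know of no earlier bound on the sample error of this algorithm that tends to zero uniformly in $T$.

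### 1.2. Our Approach and Contributions.

Theorem 5.1 keeps the setting of (1.1), weakens its margin condition, and gives an exponent linear in $\varepsilon$, with explicit constants that depend on $T$. Our main result, Theorem 5.2, removes this dependence for diffusion models on a bounded time interval:

$$\mathbb P\Big(\max_{t<T}\|\hat q_{n,t}-q_{\mathcal H,t}\|_\infty^2>\varepsilon\Big)\le Ce^{-cn\varepsilon}\qquad\text{for all }n,\ T\text{ and }0<\varepsilon\le1.\tag{1.2}$$

Like (1.1), this needs a hypothesis on the deterministic function $q_{\mathcal H}$. Ours is stronger than a margin condition: it asks that $q_{\mathcal H}$ be Lipschitz in time and that its exercise boundary be nondegenerate. We verify it for short exercise periods containing any number of dates. We do not estimate the approximation error.

There are two obstacles to (1.2). The first is error propagation. Let $\Delta$ be the time step. At a smooth boundary, an error of size $a\le\sqrt\Delta$ changes the stopping time with total probability $O(a/\sqrt\Delta)$, and a changed decision is worth $O(\sqrt\Delta)$ on average. The two factors cancel, and on short time intervals we obtain a contraction.

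The second obstacle is that the Vapnik–Chervonenkis bounds of [6, 7] grow with $T$. We show inductively that the estimation error varies slowly in time. This confines it to a class whose entropy does not depend on $T$.

Overshoot and exit estimates of order $\sqrt\Delta$ are known for discretely observed diffusions; see Gobet and Menozzi [8] and Bouchard, Geiss and Gobet [3]. We prove the versions we need, since our boundaries may have corners and critical points. Contraction arguments for feedback through hitting times appear, for McKean–Vlasov equations, in [9, 10].

Section 2 describes the algorithm and Section 3 treats error propagation. Section 4 collects tools from empirical process theory. The two theorems are proved in Section 5, and Section 6 verifies the boundary hypothesis.

### 1.3. Remark on Notation.

The symbol $P$ denotes probability and expectation for one path, and $P_{t,x}$ refers to the chain started from $x$ at date $t$. The empirical measure of $n$ independent paths is $P_n$, and their joint law is $\mathbb P$. A sample-dependent argument is held fixed under $P$.

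## 2. The Algorithm

### 2.1. The Recursion.

Let $X_0,\dots,X_T$ be a Markov chain in $\mathbb R^d$, with natural filtration $\mathcal F_t$ and marginal laws $\mu_t$. The discounted payoff is $Z_t=f_t(X_t)$. The space $\mathcal H_t$ is spanned by the components of $\phi_t:\mathbb R^d\to\mathbb R^k$. Put $\Phi_t=\phi_t(X_t)$, $G_t=P\Phi_t\Phi_t^\top$ and $\hat G_t=P_n\Phi_t\Phi_t^\top$.

A sequence $\eta=(\eta_t)_{t<T}$ in $\mathbb R^k$ defines

$$D_s=\eta_s\cdot\Phi_s-Z_s,\qquad \tau_t(\eta)=\min\{s>t:D_s\le0\}\wedge T,\qquad Y_t(\eta)=Z_{\tau_t(\eta)}.$$

The exact and empirical coefficients are determined backwards by

$$G_t\theta_t=P\Phi_tY_t(\theta),\qquad \hat G_t\hat\theta_t=P_n\Phi_tY_t(\hat\theta).$$

Any measurable choice of solution is allowed if $\hat G_t$ is singular. Then $q_{\mathcal H,t}=\theta_t\cdot\phi_t$ and $\hat q_{n,t}=\hat\theta_t\cdot\phi_t$.

### 2.2. Error Decomposition.

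Set

$$\zeta_t=\Phi_t\big(Y_t(\theta)-\theta_t\cdot\Phi_t\big),\qquad R_t(u)=\Phi_t\big(Y_t(\theta+u)-Y_t(\theta)\big).$$

We have $P\zeta_t=0$, and $R_t(u)$ involves only $u_s$ with $s>t$. The error $u=\hat\theta-\theta$ satisfies

$$\hat G_tu_t=P_n\zeta_t+P_nR_t(u).\tag{2.1}$$

We write $\bar u_t=\max_{t\le s<T}|u_s|$, with $\bar u_t=0$ for $t\ge T$.

### 2.3. The Functionals $\sigma_t$, $\rho_t$ and $O_t$.

Given $\eta$ and $a>0$, let

$$\sigma_t=\min\{s>t:D_s\le a\}\wedge T,\qquad \rho_t=\min\{s>t:D_s\le-a\}\wedge T,$$

and let $O_t=\max\{|Z_s-Z_{s'}|:\sigma_t\le s,s'\le\rho_t\}$. If $|u_s\cdot\Phi_s|\le a$ for all $s>t$, then

$$\sigma_t\le\tau_t(\eta+u)\le\rho_t,\qquad |Y_t(\eta+u)-Y_t(\eta)|\le O_t.\tag{2.2}$$

## 3. Error Propagation in Diffusion Models

### 3.1. Basic Assumptions.

The time step $\Delta$ satisfies $T\Delta\le1$, and we put $h=\sqrt\Delta$. Fix $K\ge1$ and $\lambda>0$, and let $\nu(dx)=e^{-\lambda|x|}dx$.

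**Hypothesis 3.1.**

(i) *We have $\mu_t\le K\nu$ and $|P_{t,x}(X_{t+1}-x)|\le K\Delta$. With $\ell^2=(s-t)\Delta$, the transition densities satisfy*

$$K^{-1}\ell^{-d}e^{-K|y-x|^2/\ell^2}\le p_{t,s}(x,y)\le K\ell^{-d}e^{-|y-x|^2/(K\ell^2)}.$$

(ii) *The payoff is $f_t=\max_{j\le J}f_t^j$. The $C^2$ norms of $f_t^j$ and $\phi_t$ are at most $K$. The $C^1$ norms of $f^j_{t+1}-f^j_t$ and $\phi_{t+1}-\phi_t$ are at most $K\Delta$.*

(iii) *We have $G_t\ge K^{-1}I$ for $0\le t\le T$.*

Part (i) holds for the log-prices in a nondegenerate multivariate Black–Scholes model. By [11, Theorem 2.1], it also holds for Euler schemes with bounded drift and a bounded, uniformly elliptic, Hölder continuous diffusion matrix. In both cases we take date $0$ to lie a fixed positive time after a deterministic start. Near such a start the regressions are ill-conditioned [13].

For a coefficient sequence $\eta$, put $\psi_t^j=\eta_t\cdot\phi_t-f_t^j$ for $t<T$, and $\psi^j_T=\psi^j_{T-1}$. Define

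$$\psi_t=\min_j\psi_t^j,\qquad g_t=|\psi_t|+\min_j\big(|\psi_t^j|+|\nabla\psi_t^j|\big).\tag{3.1}$$

Then $D_t=\psi_t(X_t)$, which also defines $D_T$. The function $g_t$ vanishes only at critical points on the exercise boundary.

**Hypothesis 3.2.** *For $\eta=\theta$, some $\beta>4$ and all dates:*

(i) *$\nu(g_t\le r)\le Kr^\beta$ for all $r>0$;*

(ii) *$|\theta_{t+1}-\theta_t|\le K\Delta$.*

*Remark 3.3.* Part (i) holds in every dimension if $g_t$ is bounded below, that is, if $q_{\mathcal H}$ crosses the payoff transversally. For $d\ge5$ it also permits critical points, and hence changes in the topology of the exercise region.

Indeed, suppose that the $\psi_t^j$ are bounded in $C^3$. Suppose also that their Hessians have five eigenvalues bounded away from zero wherever $|\psi_t|+|\psi^j_t|+|\nabla\psi^j_t|$ is small. In a ball of fixed small radius about such a point, $\{|\nabla\psi^j_t|\le r\}$ meets each translate of the span of five corresponding eigenvectors in a set of diameter $O(r)$. Fubini's theorem gives (i) with $\beta=5$.

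In this section both hypotheses are in force, although Lemmas 3.4–3.6 use only the first. Constants $c,C,C_1,\dots$ depend only on $K,\lambda,\beta,d,k,J$ and on parameters shown as subscripts. **They never depend on $T$, $\Delta$ or $n$.**

Since $|\theta_t|\le K^3$, we consider only sequences with $|\eta_t|\le K^3+1$. Then $\psi_t$ and $g_t$ are bounded by $C$, and are $C$-Lipschitz in $x$ and in $\eta_t$.

### 3.2. Local Estimates.

We begin with three elementary facts. First, Doob's inequality gives

$$P_{t,x}\max_{t\le s\le t+m}|X_s-x|^2\le Cm\Delta.\tag{3.2}$$

By Kolmogorov's criterion, for $0<\vartheta<1/2$ every moment of

$$H_\vartheta=1+\max_{s\ne t}\frac{|X_s-X_t|}{(|s-t|\Delta)^\vartheta}$$

is bounded independently of $T$ and $\Delta$. We write $H=H_{1/4}$.

Second, let $m_0=\lceil4K^2\rceil$. If $|y-y'|\le3h$ and $s+m_0\le T$, then

$$(1+|y-x|/h)\,p_{s,s+1}(x,y)\le Ch^{-d}e^{-|y-x|^2/(2K\Delta)}\le Cp_{s,s+m_0}(x,y').\tag{3.3}$$

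Third, call $j$ *active* at $(t,x)$ if $\psi^j_t(x)=\psi_t(x)$. If $j$ is active and $|\psi_t(x)|\le g_t(x)/4$, then $v=\nabla\psi_t^j(x)$ satisfies

$$|v|\ge g_t(x)/2,\qquad \psi_t(y)\le\psi_t(x)+v\cdot(y-x)+C|y-x|^2\quad\text{for all }y.\tag{3.4}$$

**Lemma 3.4** (Level Sets). *Let $E_t(a,r)=\{|\psi_t|\le a,\ r<g_t\le2r\}$. Its intersection with a ball of radius $\ell\le r$ has volume at most $Ca\ell^{d-1}/r$. Moreover,*

$$\nu(E_t(a,r))\le Car^{-2}\,\nu(g_t\le Cr).$$

*Proof.* The set is empty unless $r\le C$, so the first claim is trivial for $a\ge r/4$. Otherwise, cover the ball by $C$ balls of radius $c\ell$. Suppose that $j$ is active at a point of $E_t(a,r)$ in one of them. By (3.4), the derivative of $\psi^j_t$ in some fixed direction is at least $r/4$ throughout that small ball. There $\{|\psi_t^j|\le a\}$ meets each line in that direction in length at most $8a/r$. Summing over $j$ and the small balls proves the first claim.

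For the second, tile $\mathbb R^d$ by cubes of diameter $r$. The set occupies a fraction at most $Ca/r^2$ of each cube. On any cube that it meets, $g_t\le Cr$ and the density of $\nu$ varies by a bounded factor. □

**Lemma 3.5** (Overshoot). *Let $\chi_s$, $t\le s\le T$, be $A$-Lipschitz functions with $|\chi_{s+1}-\chi_s|\le Ah$ and $\chi_t(x)\ge0$. Put $\rho=\min\{s>t:\chi_s(X_s)\le0\}\wedge T$. Every stopping time $t\le\tau\le\rho$ satisfies $P_{t,x}\,\chi_\tau(X_\tau)^-\le C_Ah$.*

*Proof.* Write $P=P_{t,x}$. It suffices to take $\tau=\rho$. We have

$$\chi_\rho(X_\rho)^-\le Am_0h+A\sum_{s=t}^{T-1}1_{\{s<\rho\}}\big(h+|X_{s+1}-X_s|\big)1_{\{\chi_{s+1}(X_{s+1})\le-Am_0h\}}.$$

If $s+m_0\le T$, then $\chi_{s+1}(y)\le-Am_0h$ implies $\chi_{s+m_0}(y)\le0$. By (3.3) with $y'=y$, the $s$-th summand has mean at most $Ch\,P(s<\rho\le s+m_0)$. This also holds when $s+m_0>T$, because then $\rho\le s+m_0$ always. These probabilities sum to at most $m_0$. □

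**Lemma 3.6** (Escape from the Boundary). *Suppose that $|\eta_{s+1}-\eta_s|\le L\Delta$ for $s\ge t$, where $1\le L\le(K+1)/h$. Let $|\psi_t(x)|\le a$, $g=g_t(x)>0$ and $w=a/g+h$. For $0<\ell\le c_0g/L$, put*

$$\pi=\min\{s>t:|X_s-x|\ge\ell\ \text{ or }\ (s-t)\Delta\ge\ell^2\}\wedge T.$$

*Then, for every stopping time $t\le\tau\le\pi\wedge\rho_t$,*

$$P_{t,x}(\pi<\rho_t)\le Cw/\ell,\qquad |P_{t,x}(Z_\tau-Z_t)|\le Cw.$$

*The constants $c_0>0$ and $C$ do not depend on $L$.*

*Proof.* Write $P=P_{t,x}$. If $\ell\le w$, the first bound is trivial and the second follows from (3.2). So assume $w<\ell$. Then $h<\ell$, and $a\le g/4$ if $c_0$ is small. Take $v$ from (3.4), let $e=v/|v|$, and define

$$\chi_s(y)=\frac{4a}g+e\cdot(y-x)+\frac{C_1L}g\Big(\min(|y-x|,\ell)^2+(s-t)\Delta\Big).$$

For $C_1$ large, $\psi_s(y)+a\le|v|\chi_s(y)$ whenever $|y-x|\le\ell$. Hence $\chi_s(X_s)>0$ before the time $\bar\pi=\pi\wedge\rho_t$. For $c_0\le1/(2C_1)$, Lemma 3.5 applies with $A=2$ and gives $P\chi_{\bar\pi}(X_{\bar\pi})^-\le Ch$.

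Put $\xi=X_{\bar\pi}-x$, $z=e\cdot\xi$ and $N=\Delta P(\bar\pi-t)$. Before $\bar\pi$ the chain is within $\ell$ of $x$. Each increment has conditional mean $O(\Delta)$, absolute moments $O(h^i)$ of orders $i=2,3,4$, and second moment at least $c\Delta$ in direction $e$. Since $h<\ell\le Cc_0$, summing conditional increments gives, for small $c_0$,

$$|Pz|\le CN,\qquad P|\xi|^2\le CN,\qquad Pz^2\ge cN,\qquad Pz^4\le C\ell^2N.$$

Hölder's inequality yields $P|z|\ge(Pz^2)^{3/2}(Pz^4)^{-1/2}\ge cN/\ell$. On the other hand, the definition of $\chi$ gives

$$P|z|=Pz+2Pz^-\le Cw+CLN/g\le Cw+Cc_0N/\ell.$$

For small $c_0$ we conclude that $N\le Cw\ell$. Markov's inequality now gives

$$P(\pi<\rho_t)\le\ell^{-2}(P|\xi|^2+N)\le Cw/\ell.$$

For the second bound, Taylor expansion of a branch active at $(s,X_s)$ shows that

$$P(Z_{s+1}-Z_s\mid\mathcal F_s)\ge-C\Delta.\tag{3.5}$$

Thus $P(Z_\tau-Z_t)\ge-CN$. Next, $f_{s+1}+\psi_{s+1}$ is within $CL\Delta$ of the $C^2$ function $f_s+\psi_s=\eta_s\cdot\phi_s$. So the conditional mean increments of $Z+D$ are at most $CL\Delta$. Applying Lemma 3.5 to $\psi_s+a$, we obtain

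$$P(Z_\tau-Z_t)\le CLN+P(D_t-D_\tau)\le CLN+2a+Ch.$$

Each of $LN$, $a$ and $h$ is at most $Cw$. □

### 3.3. The Total Effect of a Perturbation.

Let $0<a\le1/16$. Call $\eta$ *$a$-admissible* if $|\eta_t-\theta_t|\le\sqrt a$ and $|\eta_{t+1}-\eta_t|\le(K+1)\Delta$ at all dates. In particular, $\theta$ is $a$-admissible. For admissible $\eta$, Hypothesis 3.2 and Lemma 3.4 give

$$\nu(g_t\le r)\le Cr^\beta,\qquad \nu(E_t(x,r))\le Cxr^{\beta-2}\qquad(r\ge\sqrt a,\ x>0).\tag{3.6}$$

Summing over $r=2^i\sqrt a\le C$, we find

$$P(|D_t|\le x)\le Cx\qquad(x\ge a).\tag{3.7}$$

On the event $\{\sigma_t<\rho_t\}\in\mathcal F_{\sigma_t}$ we have $\sigma_t<T$ and $|D_{\sigma_t}|\le a$. Define

$$\Lambda_t=1_{\{\sigma_t<\rho_t\}}\min\big(1,\ a/g^2+h/g\big),\qquad g=g_{\sigma_t}(X_{\sigma_t}),$$

where the minimum is $1$ if $g=0$.

**Lemma 3.7.** *Let $\eta$ be $a$-admissible. For every stopping time $\sigma_t\le\tau\le\rho_t$ and every $b>1/2$,*

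$$|P(Z_\tau-Z_{\sigma_t}\mid\mathcal F_{\sigma_t})|\le C\Lambda_t,\qquad P\big(((\rho_t-\sigma_t)\Delta)^b\mid\mathcal F_{\sigma_t}\big)\le C_b\Lambda_t.$$

*Proof.* Only the case $0<\Lambda_t<1$ needs proof. Restart the chain at $\sigma_t$ and use Lemma 3.6 with $L=K+1$, so that $\Lambda_t=w/g$. Taking $\ell=c_0g/L$ and splitting at $\tau\wedge\pi$ bounds the first expression by $Cw+Cw/\ell\le C\Lambda_t$.

For $2\Delta<y\le1$, take $\ell=cg\sqrt y$, with $c$ so small that $\ell\le c_0g/L$ and $\ell^2\le y/2$. Then $(\rho_t-\sigma_t)\Delta>y$ implies $\pi<\rho_t$, so this event has conditional probability at most $C\Lambda_t/\sqrt y$. The same bound is trivial for $y\le2\Delta$, since $\Lambda_t\ge ch$. Integrate against $by^{b-1}dy$ on $(0,1]$. □

The next estimate is the source of uniformity in $T$.

**Proposition 3.8.** *There is $\kappa=\kappa(\beta)\in(0,1/4]$ such that, for $a$-admissible $\eta$,*

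$$P\Lambda_t\le Ca\quad(t<T),\qquad P\big((\Lambda_t+\Lambda_{t'})1_{\{\sigma_t\le t'\}}\big)\le Ca\big(a+(t'-t)\Delta\big)^\kappa\quad(t<t'<T).$$

*Proof. Step 1.* Let $\Gamma=\min_sg_s(X_s)$. We claim that

$$P(\Gamma\le r)\le Cr^{\beta-2}\qquad(r\ge\sqrt a).\tag{3.8}$$

Assume $r\le1$, and mark $T$ and all dates divisible by $\lceil r^2/\Delta\rceil$. There are at most $3r^{-2}$ marked dates. Consider the first date with $g_s(X_s)\le r$, and the first marked date $s'\ge s$. Since $(s'-s)\Delta\le r^2$, (3.2) gives $g_{s'}(X_{s'})\le Cr$ with conditional probability at least $1/2$. A union bound and (3.6) prove (3.8).

*Step 2.* Choose $\kappa\in(0,1/4]$ with $(\beta-2)(1-4\kappa)>2$. Then $4\kappa<(\beta-4)/2$. Fix $\mathcal E\in\mathcal F_t$ and a date $t_1$, and put

$$\mathcal C=\mathcal E\cap\{t+1<\sigma_t\le t_1+m_0,\ \sigma_t<T\}.$$

We prove that

$$P\big(\Lambda_t1_{\mathcal E}1_{\{\sigma_t\le t_1\}}\big)\le Ca\,(P\mathcal C+a+h)^{4\kappa}.\tag{3.9}$$

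By (3.8), the event $g\le\sqrt a$ contributes at most $Ca^{1+(\beta-4)/2}$. Split the rest according to $X_{\sigma_t}\in E_{\sigma_t}(a,r)$, where $r=2^i\sqrt a\le C$ and $i\ge0$. Let $C_2\ge3$ be a large constant.

By (3.6) and a union bound over at most $h^{-2}$ dates, the classes with $r<C_2h$ contribute at most

$$Cah^{-2}\sum_{r<C_2h}r^{\beta-2}\le Cah^{\beta-4}.$$

The cases $\sigma_t=t+1$ and $\sigma_t>T-m_0$ involve at most $m_0+1$ dates. They contribute at most

$$C\sum_rar^{\beta-2}(a/r^2+h/r)\le Ca(a+h).$$

It remains to treat $r\ge C_2h$ and $\sigma_t=s+1$, where $t<s<\min(t_1,T-m_0)$. Let $\mathcal S=\{\psi_{s+m_0}\le a,\ g_{s+m_0}\le Cr\}$. Since $a\le r/4$, (3.4) applies at each $y\in E_{s+1}(a,r)$. On the ball of radius $h$ about $y-2hv/|v|$, it gives $\psi_{s+m_0}\le a-rh/2+Ch^2\le a$. This ball therefore lies in $\mathcal S$, and (3.3) yields

$$p_{s,s+1}(x,y)\le Ch^{-d}\int_{\mathcal S\cap\{|y'-y|\le3h\}}p_{s,s+m_0}(x,y')\,dy'.$$

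Integrate over $y$ and use Lemma 3.4 with $\ell=3h$:

$$P_{s,x}\big(X_{s+1}\in E_{s+1}(a,r)\big)\le\frac{Ca}{rh}\,P_{s,x}(X_{s+m_0}\in\mathcal S).$$

Consequently,

$$P\big(\mathcal E,\ \sigma_t>s,\ X_{s+1}\in E_{s+1}(a,r)\big)\le C\min\Big(1,\frac a{rh}\Big)P\big(\mathcal C,\ \Gamma\le Cr,\ s<\sigma_t\le s+m_0\big).$$

The bound with $1$ in the minimum holds by inclusion of events. When we sum over $s$, each path is counted at most $m_0$ times on the right. Also $\min(1,a/(rh))\,(a/r^2+h/r)\le2a/r^2$. By (3.8), the class $r$ thus contributes at most

$$Car^{-2}\min(P\mathcal C,r^{\beta-2})\le Ca(P\mathcal C)^{4\kappa}\,r^{(\beta-2)(1-4\kappa)-2}.$$

The sum over $r$ is at most $Ca(P\mathcal C)^{4\kappa}$. This proves (3.9).

*Step 3.* The first assertion is (3.9) with $t_1=T$ and $\mathcal E$ the whole space. For the second, apply (3.9) twice:

- at date $t$, with $t_1=t'$ and $\mathcal E$ the whole space;
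- at date $t'$, with $t_1=T$ and $\mathcal E=\{\sigma_t\le t'\}$.

In either case, on $\mathcal C$ the process $D$ takes both a value $>a$ and a value $\le a$ in $(t,(t'+m_0)\wedge T]$. Hence $|D_t|\le a+U$, where $U$ is the maximum of $|D_s-D_t|$ over that interval. With $\ell^2=(t'-t)\Delta\ge h^2$, (3.2) gives $PU\le C\ell$. By (3.7),

$$P\mathcal C\le P(|D_t|\le a+\sqrt\ell)+P(U>\sqrt\ell)\le C(a+\sqrt\ell).$$

So $P\mathcal C+a+h\le C(a+\ell^2)^{1/4}$, as required. □

**Corollary 3.9.** *Let $\eta$ be $a$-admissible and $0<\alpha<1$. Then $P(HO_t)\le C_\alpha a^\alpha$ for $t<T$. For $t<t'<T$,*

$$P\big((O_t+O_{t'})1_{\{\sigma_t\le t'\}}\big)\le C_\alpha a^\alpha\big(a+(t'-t)\Delta\big)^{\alpha\kappa},\qquad P|\zeta_t-\zeta_{t'}|^2\le C((t'-t)\Delta)^{1/5}.$$

*Proof.* Choose $\vartheta\in(\alpha/2,1/2)$. We have $O_t\le CH_\vartheta((\rho_t-\sigma_t)\Delta)^\vartheta$. For $\mathcal E\in\mathcal F_{\sigma_t}$, Hölder's inequality and Lemma 3.7 with $b=\vartheta/\alpha$ give

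$$P(HO_t1_{\mathcal E})\le C_\alpha(P\Lambda_t1_{\mathcal E})^\alpha.$$

Since $\{\sigma_t\le t'\}\in\mathcal F_{\sigma_t}\subset\mathcal F_{\sigma_{t'}}$, Proposition 3.8 gives the first two bounds.

For the last, take $\eta=\theta$, $\ell^2=(t'-t)\Delta$ and $a=\sqrt\ell/16$. Outside an event of probability $C\sqrt\ell$, the oscillation of $D$ on $[t,t'+1]$ is at most $a$. If in addition $Y_t(\theta)\ne Y_{t'}(\theta)$, then $\tau_t(\theta)\le t'$, and hence $\sigma_{t'}=t'+1$. In that case

$$|Y_t(\theta)-Y_{t'}(\theta)|\le\max_{t<s\le t'}|Z_s-Z_{t'+1}|+O_{t'}.$$

With $\alpha=4/5$ we obtain $P|Y_t(\theta)-Y_{t'}(\theta)|\le C\ell^{2/5}$. Boundedness, (3.2) and Hypothesis 3.2(ii) finish the proof. □

**Proposition 3.10** (Stability). *If $K\bar u_{t+1}\le1/16$, then for every integer $m\ge0$,*

$$|PR_t(u)|\le C(\bar u_{t+1}+m\Delta)^\kappa\,\bar u_{t+1}+C\bar u_{t+m+1}.$$

*Proof.* Let $t'=\min(t+m,T-1)$ and $u'_s=u_s1_{\{s>t'\}}$. Use (2.2), Lemma 3.7 and Proposition 3.8 with $\eta=\theta$ and $a=K\bar u_{t+m+1}$. Since $\Phi_t$ is $\mathcal F_{\sigma_t}$-measurable, they give $|PR_t(u')|\le C\bar u_{t+m+1}$. This is trivial if $a=0$.

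Now take $a=K\bar u_{t+1}$. Both $\tau_t(\theta+u)$ and $\tau_t(\theta+u')$ lie in $[\sigma_t,\rho_t]$, and they agree unless $\sigma_t\le t'$. Lemma 3.7 gives

$$|PR_t(u)-PR_t(u')|\le CP(\Lambda_t1_{\{\sigma_t\le t'\}}).$$

The right side vanishes if $t'=t$. Otherwise Proposition 3.8 applies. □

## 4. Tools from Empirical Process Theory

### 4.1. Deviation Inequalities.

We use the following known results.

**(I1)** If $|\Phi|\le B$ and $P\Phi\Phi^\top=I_k$, then $P_n\Phi\Phi^\top\ge I/2$ except with probability $ke^{-n/(8B^2)}$ [15, Theorem 1.1].

**(I2)** A centred random vector with $|\zeta|\le b$ and $P|\zeta|^2\le v^2$ satisfies $\mathbb P(|P_n\zeta|\ge x)\le2\exp\big(-nx^2/(2v^2+2bx/3)\big)$ [14, Theorem 3.4].

**(I3)** If $P(\mathcal E)\le q$, then $\mathbb P(P_n\mathcal E>2q)\le e^{-nq/3}$, by Chernoff's bound.

**(I4)** Let $\mathcal W$ be a finite class with $|w|\le b$ and $Pw^2<v^2$. Let $N_{[\,]}$ be its $L_2(P)$ bracketing number, and put $\Sigma=\max_{\mathcal W}|(P_n-P)w|$ and $\mathcal J=\int_0^v\sqrt{1+\log N_{[\,]}(y)}\,dy$. With a universal constant $C$,

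$$\mathbb E\Sigma\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{b\mathcal J^2}{v^2n}\Big),\qquad \mathbb P\Big(\Sigma>2\mathbb E\Sigma+Cv\sqrt{x/n}+Cbx/n\Big)\le e^{-x}.$$

These are [16, Lemma 3.4.2] and Talagrand's inequality in the form of [4].

### 4.2. Families Indexed by Time.

Assume Hypotheses 3.1 and 3.2. Consider path functionals $w_t$ indexed by an interval of dates. Call the family *tame* if there is a nondecreasing process $S_t\in[0,C]$, not necessarily adapted, such that

$$|w_t|\le C,\qquad |w_t-w_s|\le CH|S_t-S_s|^{1/4}.$$

The following families are tame:

- $\Phi_t$ and $\theta_t$, with $S_t=t\Delta$;
- $Y_t(\eta)$, with $S_t=\tau_t(\eta)\Delta$;
- $O_t$, with $S_t=(\sigma_t+\rho_t)\Delta$;
- $1_{\{\sigma_t\le t'\}}$ for fixed $t'$, with $S_t=1_{\{\sigma_t>t'\}}$.

Norms of tame families are tame. So are sums and products, by adding the processes $S$.

**Lemma 4.1.** *Let $w_t$ be tame with $P|w_t|^2\le Cv^2$, where $0<v\le1$. For $x\ge1+\log(1/v)$,*

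$$\mathbb P\Big(\max_t|(P_n-P)w_t|>C\big(v\sqrt{x/n}+x/n\big)\Big)\le Ce^{-x}.$$

*Proof.* Work coordinatewise. For $0<y\le1$, group the dates by the value of $\lfloor y^{-4}PS_t\rfloor$. This gives at most $Cy^{-4}$ intervals. On such an interval $[t_1,t_2]$, every $w_t$ lies between the two functions $w_{t_1}\pm CH(S_{t_2}-S_{t_1})^{1/4}$. The $L_2$ width of this bracket is at most

$$C(PH^4)^{1/4}\big(P(S_{t_2}-S_{t_1})\big)^{1/4}\le Cy.$$

Hence (I4) applies with $\mathcal J\le Cv\sqrt{1+\log(1/v)}$. □

## 5. Sample Error

### 5.1. General Markov Chains.

The first theorem does not use the hypotheses of Section 3. Its assumptions follow from [7, Hypothesis 6.10], where the probability in (5.1) is required to be $o(x)$.

**Theorem 5.1.** *Suppose that $0\le Z_t\le F$, that the bases are orthonormal with $|\Phi_t|\le B$, and that*

$$P\big(|q_{\mathcal H,t}(X_t)-Z_t|\le x\big)\le Mx\qquad(x>0,\ t<T).\tag{5.1}$$

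*Put $A=1+4B^2FM$. For $0<\varepsilon\le F^2$,*

$$\mathbb P\Big(\max_{t\le s<T}\|\hat q_{n,s}-q_{\mathcal H,s}\|^2_{L_2(\mu_s)}>\varepsilon\Big)\le(k+3)(T-t)\exp\Big(-\frac{n\varepsilon}{11B^2F^2A^{2(T-t-1)}}\Big).$$

*Proof.* Let $\delta=\sqrt\varepsilon A^{-(T-t-1)}$ and $\delta_s=A^{T-1-s}\delta$, and form $D_s$ with $\eta=\theta$. We have $B\ge1$, $|\theta_s|\le F$, $|\zeta_s|\le2B^2F$ and $P|\zeta_s|^2\le B^2F^2$. Since $|D_s|\le2BF$, (5.1) forces $2MBF\ge1$. By (I1)–(I3), at each date $s\ge t$ the inequalities

$$\hat G_s\ge I/2,\qquad |P_n\zeta_s|\le\delta/2,\qquad P_n(|D_s|\le B\delta_s)\le2MB\delta_s$$

hold except with probability $(k+3)\exp(-n\delta^2/(11B^2F^2))$. Assume that they all hold.

As in [5, 7], the rules $\theta$ and $\hat\theta=\theta+u$ can disagree at date $r$ only if $|D_r|\le B|u_r|$. If $|u_r|\le\delta_r$ for all $r>s$, then (2.1) gives

$$|u_s|\le\delta+2BF\sum_{s<r<T}P_n(|D_r|\le B\delta_r)\le\delta+(A-1)\sum_{s<r<T}\delta_r=\delta_s.$$

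By backward induction, $|u_s|\le\delta_s\le\sqrt\varepsilon$ for all $s\ge t$. □

### 5.2. Error Probabilities Independent of the Number of Dates.

**Theorem 5.2.** *Assume Hypotheses 3.1 and 3.2. There are $c,C>0$, depending only on $K,\lambda,\beta,d,k,J$, such that for all $n\ge1$ and $0<\varepsilon\le1$,*

$$\mathbb P\Big(\max_{0\le t<T}\|\hat q_{n,t}-q_{\mathcal H,t}\|_\infty^2>\varepsilon\Big)\le Ce^{-cn\varepsilon}.\tag{5.2}$$

*Proof.* Let $u=\hat\theta-\theta$. We show that $\mathbb P(\bar u_0>\delta)\le Ce^{-cn\delta^2}$ for all $\delta\le\delta_0$, where $\delta_0\le1/K$ is a small constant. Taking $\delta=\delta_0\sqrt\varepsilon$ then gives (5.2). By enlarging $C$, we may assume that $n\delta^2$ exceeds any fixed constant.

*Step 1: Constants.* By Proposition 3.10, there are constants $b>0$ and $C_3$ such that, with $m_1=\lfloor b/\Delta\rfloor$,

$$2K|PR_s(u)|\le\tfrac12\bar u_{s+1}+C_3\bar u_{s+m_1+1}\qquad\text{whenever }\bar u_{s+1}\le b.\tag{5.3}$$

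Set

$$\varepsilon_0=\Big(8K\sum_{i=0}^{\lceil1/b\rceil}(2C_3)^i\Big)^{-1},\qquad \gamma=\frac\kappa{25}\le\frac1{100},\qquad \alpha=1-\frac\gamma4.$$

The constant $\delta_0\le b$ is chosen last.

*Step 2: A small class of perturbations.* Let $m=\max(1,\lfloor\delta^{1/4}/\Delta\rfloor)$, so that $m\Delta\ge\delta^{1/4}/2$. The *nodes* are $T-1,T-1-m,\dots$, down to the first such integer that is $\le0$. There are at most $C\delta^{-1/4}$ of them. Call $(s,t')$ a *close pair* if $t'$ is a node and $0<(t'-s)\Delta\le\delta^{1/4}$.

Fix a $\delta^{1+\gamma}$-net of at most $C\delta^{-k\gamma}$ points inside the ball of radius $\delta$ in $\mathbb R^k$. Let $\mathcal V$ consist of the sequences that take values in this net at the nodes and are linear in between. Then

$$\log|\mathcal V|\le C\delta^{-1/4}\log(1/\delta).\tag{5.4}$$

Each $v\in\mathcal V$ has $|v_s|\le\delta$ and $|v_{s+1}-v_s|\le4\delta^{3/4}\Delta\le\Delta$. So $\theta+v$ is $a'$-admissible for $a'=3K\delta^{1+\gamma}$.

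Write $O^v_s$ for the oscillation associated with $(\theta+v,a')$. The symbols $\sigma_s$ and $O_s$ will refer to $(\theta,K\delta)$. For a close pair, put

$$W_{s,t'}=|\Phi_s-\Phi_{t'}|\,O_{t'}+K(O_s+O_{t'})1_{\{\sigma_s\le t'\}}.$$

Since $|\Phi_s-\Phi_{t'}|\le CH\delta^{1/16}$, Corollary 3.9 and (2.2) give

$$\begin{aligned}&PW_{s,t'}\le C\delta^{\alpha(1+\kappa/4)}\le C\delta^{1+2\gamma},&&PO_s^v\le C\delta^{\alpha(1+\gamma)}\le C\delta^{1+\gamma/2},\\&P|R_s(v)|^2\le CPO_s\le C\delta^{9/10},&&P|\zeta_s-\zeta_{t'}|^2\le C\delta^{1/20}.\end{aligned}\tag{5.5}$$

*Step 3: The good event.* Except with probability $Ce^{-cn\delta^2}$, the following hold for all dates, all close pairs of dates and all $v\in\mathcal V$:

$$\begin{aligned}&\text{(a)}\quad|P_n\zeta_s|\le\varepsilon_0\delta,\\&\text{(b)}\quad|\hat G_s-G_s|\le C\delta^{3/4},\\&\text{(c)}\quad|P_n(\zeta_s-\zeta_{t'})|\le C\delta^{1+2\gamma},\\&\text{(d)}\quad|(P_n-P)w|\le C\delta^{6/5}\quad\text{for }w=W_{s,t'},\ O_s^v,\ R_s(v).\end{aligned}$$

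Indeed, for fixed $t'$ and $v$ each family is tame in $s$, with uniform constants. By (5.5), Lemma 4.1 applies with the following parameters.

| | $L_2$ scale | $x$ | number of families |
|---|---|---|---|
| (a) | $1$ | $c\varepsilon_0^2n\delta^2$ | $1$ |
| (b) | $1$ | $n\delta^{3/2}$ | $1$ |
| (c) | $\delta^{1/40}$ | $n\delta^{2-\gamma}$ | $\le C\delta^{-1/4}$ |
| (d) | $\delta^{9/20}$ | $n\delta^{3/2}$ | $\le C\delta^{-1/4}+2\lvert\mathcal V\rvert$ |

For (c) we use $1/40-\gamma/2\ge2\gamma$. Since $n\delta^2\ge1$, we have $x\ge\delta^{-\gamma}$ in (c) and $x\ge\delta^{-1/2}$ in (d). For small $\delta_0$, the condition on $x$ in Lemma 4.1 therefore holds, and by (5.4) the number of families is at most $e^{x/2}$. A union bound proves the claim.

From now on assume (a)–(d). We show that $\bar u_{t+1}\le\delta$ implies $\bar u_t\le\delta$. Since $\bar u_T=0$, this will complete the proof.

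*Step 4: The error varies slowly.* Let $(s,t')$ be a close pair with $s>t$. Put $y_s=Y_s(\theta+u)-Y_s(\theta)$. By (2.2), $|y_s|\le O_s$ and $|y_{t'}|\le O_{t'}$. If $\sigma_s>t'$, neither rule stops in $(s,t']$, so $y_s=y_{t'}$. Hence, on every path,

$$|R_s(u)-R_{t'}(u)|=|(\Phi_s-\Phi_{t'})y_{t'}+\Phi_s(y_s-y_{t'})|\le W_{s,t'}.$$

Subtract equation (2.1) at the two dates. By (c), (d) and (5.5),

$$|\hat G_su_s-\hat G_{t'}u_{t'}|\le C\delta^{1+2\gamma}.$$

Now use (b), the bound $|G_s-G_{t'}|\le C\delta^{1/8}$ from (3.2), and $|u_s|,|u_{t'}|\le\delta$. They give

$$|u_s-u_{t'}|\le C\delta^{1+2\gamma}\le\delta^{1+\gamma}.\tag{5.6}$$

*Step 5: Reuse of the sample.* We claim that

$$|(P_n-P)R_s(u)|\le\varepsilon_0\delta\qquad(t\le s<T).\tag{5.7}$$

This is trivial for $t=T-1$, since $R_{T-1}=0$. Otherwise, define $u^*_s=u_{\max(s,t+1)}$ for all integers $s<T$. This sequence satisfies (5.6) for every close pair.

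If $m=1$, every date is a node. If $m\ge2$, consecutive nodes form close pairs. In either case $u^*$ is within $2\delta^{1+\gamma}$ of its linear interpolation at the nodes. Rounding the nodal values to the net gives $v\in\mathcal V$ with $|u_s-v_s|\le3\delta^{1+\gamma}$ for all $s>t$.

By (2.2), $|R_s(u)-R_s(v)|\le KO_s^v$ for $s\ge t$. Therefore (d) and (5.5) give

$$|(P_n-P)R_s(u)|\le|(P_n-P)R_s(v)|+K(P_n+P)O^v_s\le C\delta^{1+\gamma/2}.$$

This proves (5.7) for small $\delta_0$.

*Step 6: Closing the induction.* By (b), $\hat G_s\ge I/(2K)$. Combining (2.1), (a), (5.3) and (5.7), we get

$$|u_s|\le4K\varepsilon_0\delta+\tfrac12\bar u_{s+1}+C_3\bar u_{s+m_1+1}\qquad(t\le s<T).$$

Taking maxima over later dates and absorbing the middle term gives

$$\bar u_s\le8K\varepsilon_0\delta+2C_3\bar u_{s+m_1+1}\qquad(t\le s<T).$$

Since $(m_1+1)\Delta>b$ and $T\Delta\le1$, at most $\lceil1/b\rceil$ iterations reach an index $\ge T$. The definition of $\varepsilon_0$ yields $\bar u_t\le\delta$. □

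Thus $O(\varepsilon^{-1}\log(2/p))$ paths give squared sample error at most $\varepsilon$ at all dates with probability $1-p$, however fine the exercise grid.

*Remark 5.3.* The order $n\varepsilon$ of the exponent is optimal in both theorems. The last regression is an ordinary least squares problem, so $\sqrt n\,u_{T-1}$ has a centred Gaussian limit. Unless $\zeta_{T-1}=0$ almost surely, this limit is nonzero. The error probability at $\varepsilon=x/n$ then has lower limit at least $c'e^{-C'x}$, with $c',C'>0$ independent of $x$.

## 6. Verifying the Boundary Hypothesis

In this section we assume Hypothesis 3.1 and the backward drift bound

$$P\big|P(X_{t+1}-X_t\mid X_{t+1})\big|\le K\Delta.\tag{6.1}$$

It holds in the Black–Scholes model at times bounded away from zero, because Brownian motion satisfies $P(B_{s'}-B_s\mid B_{s'})=(s'-s)B_{s'}/s'$ for $s<s'$.

Write $Y_t=Y_t(\theta)$, and let $V_t(x)=P_{t,x}(Y_t-Z_t)$ be the gain from continuing. The smallness condition below is analogous to the weak feedback condition of [10].

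**Proposition 6.1.** *Assume Hypothesis 3.2(i). There is a constant $\omega>0$ such that $\max_t\|V_t\|_\infty\le\omega$ implies $|\theta_{t+1}-\theta_t|\le C\Delta$ for all $t\le T-2$.*

*Proof.* A constant $L\ge1$ is chosen below. If $Lh>1$, then $|\theta_{t+1}-\theta_t|\le2K^3L^2\Delta$. Otherwise we prove the bound $L\Delta$ by backward induction. Suppose that it holds for all later increments, and put $s=t+2$. We have

$$G_t\theta_t-G_{t+1}\theta_{t+1}=P\big((\Phi_t-\Phi_{t+1})Y_t\big)+P\big(\Phi_{t+1}(Y_t-Y_{t+1})\big).$$

The variable $P(Y_t\mid\mathcal F_{t+1})$ is a bounded function of $X_{t+1}$. Taylor expansion about $X_{t+1}$ and (6.1) show that the first term is $O(\Delta)$. Likewise $G_t-G_{t+1}=O(\Delta)$. For the second term,

$$Y_{t+1}-Y_t=1_{\{D_{s-1}\le0\}}\Big(Z_s-Z_{s-1}+1_{\{s<T,\ D_s>0\}}(Y_s-Z_s)\Big).$$

Expanding a branch that attains $f_s(X_s)$ about $X_s$, and using (6.1), gives $P(Z_s-Z_{s-1})\le C\Delta$. With (3.5), this implies $P|P(Z_s-Z_{s-1}\mid\mathcal F_{s-1})|\le C\Delta$. Hence

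$$|\theta_{t+1}-\theta_t|\le C\Delta+CP\big(1_{\{D_{s-1}\le0<D_s\}}|V_s(X_s)|\big),\tag{6.2}$$

where the last term is absent if $s=T$.

Let $s<T$, $a\ge h$ and $0<\psi_s(x)\le a$. Apply Lemma 3.6 with $\ell=c_0g_s(x)/L$. On $\{\pi<\tau_s(\theta)\}$, the conditional expected gain after $\pi$ is $V_\pi(X_\pi)$. Therefore

$$|V_s(x)|\le Cw+C\omega w/\ell\le C(1+\omega L)\,a\,g_s(x)^{-2}.$$

Lemma 3.4 and Hypothesis 3.2(i), summed over dyadic $r\le C$, give

$$\int_{\{0<\psi_s\le a\}}|V_s|\,d\nu\le C(1+\omega L)a^2\sum_rr^{\beta-4}\le C(1+\omega L)a^2.\tag{6.3}$$

Put $\xi=X_s-X_{s-1}$. On the event in (6.2), the induction hypothesis gives $0<D_s\le C(h+|\xi|)$. The joint density of $(X_s,\xi)$ at $(y,z)$ is at most

$$K^2e^{-\lambda|y|}\,h^{-d}e^{\lambda|z|-|z|^2/(Kh^2)}.$$

Integrate first in $y$, using (6.3) with $a=C(h+|z|)$, and then in $z$. We obtain $|\theta_{t+1}-\theta_t|\le C_4(1+\omega L)\Delta$, with $C_4\ge1$ independent of $L$ and $\omega$. The choice $L=2C_4$, $\omega=1/L$ closes the induction. □

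The next result makes no assumption on $q_{\mathcal H}$. Let $\theta^*=G_T^{-1}P\Phi_TZ_T$ be the coefficients of the projection of the terminal payoff onto $\mathcal H_T$. Form $g^*$ as in (3.1) from the functions $\theta^*\cdot\phi_T-f^j_T$.

**Corollary 6.2.** *Assume Hypothesis 3.1, (6.1) and $g^*\ge1/K$. There is a constant $c_*>0$ such that (5.2) holds for every exercise grid with $T\Delta\le c_*$.*

*Proof.* By (3.2), both $\|V_t\|_\infty$ and $|\theta_t-\theta^*|$ are at most $C\sqrt{T\Delta}$. For small $c_*$ it follows that $g_t\ge1/(2K)$. So Hypothesis 3.2(i) holds with $\beta=5$ and a larger constant. Proposition 6.1 gives Hypothesis 3.2(ii). □

*Example 6.3.* Take a nondegenerate Black–Scholes model with fixed maturity, and let the exercise period end at maturity. Corollary 6.2 applies in both of the following cases.

(a) Let $d=1$ and $y=e^x/(1+e^x)$. For any $k$, let $\mathcal H_t$ be the polynomials in $y$ of degree less than $k$. Let the undiscounted payoff be $F(y)$, with $F$ smooth on $[0,1]$ and $F^{(k)}$ nowhere zero. By orthogonality, the residual of the terminal projection changes sign at least $k$ times in $(0,1)$. By Rolle's theorem it has at most $k$ zeros in $[0,1]$, counted with multiplicity. Its zeros are therefore simple and interior, and $\inf g^*>0$.

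(b) Let $d$ be arbitrary, let $\mathcal H_t$ be the constants, and take the basket put $(1-\sum_iw_ie^{x_i})^+$ with $w_i>0$. Hypothesis 3.1(ii) holds after smoothly flattening the branch $1-\sum_iw_ie^{x_i}$ where it is below $-1$. The mean terminal payoff lies strictly between $0$ and $\sup f_T$. Near that level the gradient of the payoff is bounded away from zero, so again $\inf g^*>0$.

## 7. Outlook

Theorem 5.2 applies to any bounded exercise period after rescaling time, but we have verified Hypothesis 3.2 only for short periods. Heuristically, the exact recursion resembles the hitting-time feedback models of [9], whose solutions can jump when the feedback is strong. We do not know when $\theta$ develops such jumps as $\Delta\to0$, or how the sample error behaves near them.

We have not tracked the dependence of the constants on $k$ and $d$. This, together with a bound on the approximation error, would be needed to let the basis grow as the grid is refined.
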